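# Encoding Monotone Graph Families in Bijective Causal Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schooltink and Zennaro state that, under faithfulness, a bijective $\mathcal L_2$-consistent abstraction has only one possible graph, the Partial Cluster DAG. We determine how badly uniqueness can fail for finite models with confounders, when faithfulness has its usual meaning in terms of d-separation. With $O(n^2\log n)$ auxiliary variables, every nonempty monotone family of confounding patterns on $n$ variables is exactly the family allowed by the abstractions of one faithful model. With four auxiliary variables, the same holds for families of acyclic mixed graphs, provided that one fixed auxiliary edge is excluded. This proviso cannot be removed. Consequently, the largest possible number of edge-minimal abstract graphs on $N$ variables with unrestricted finite ranges is $N!\,2^{N^2-\Theta(N)}$. Finally, uniqueness can fail even if faithfulness is extended to all rational polynomial constraints among interventions on up to $N-7$ variables. Extending it to $N-1$ variables restores uniqueness.

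## 1 Introduction

A causal abstraction replaces a detailed causal model with a coarser one that predicts the same outcomes of experiments. It can be specified through a graph, as with Cluster DAGs (Anand et al., 2023), or through maps between variables and values, as with $\alpha$-abstractions (Rischel, 2020). To move between these descriptions, we need to know how much the maps say about the graph.

Schooltink and Zennaro (2024) give a strong answer. They associate a Partial Cluster DAG (PCDAG) with a clustering, and construct a bijective $\mathcal L_2$-consistent abstraction with that graph. Conversely, they state that under faithfulness every such abstraction has that graph. They define faithfulness by d-separation, but their argument also uses that each edge shows up in a particular interventional distribution. In this paper we ask how far that stronger property can be weakened, and what remains of uniqueness without it.

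We call a graph *admissible* if some bijective $\mathcal L_2$-consistent abstraction has it. A mechanism may ignore an argument, so the admissible graphs form a *monotone* family: one closed under adding edges that create no directed cycle. The substantive question is whether this family has a single minimal member.

We show that, on a designated set of $n\ge3$ variables, monotonicity is almost the only restriction, even if the base model and all of its abstractions are faithful.

1. Every nonempty monotone family of confounding patterns occurs, using $O(n^2\log n)$ auxiliary variables (Thm. 1). For example, the experiments may say precisely that the confounding edges contain a Hamiltonian cycle.
2. Every monotone family of acyclic mixed graphs occurs among the admissible graphs that omit one fixed edge, using four auxiliary variables (Thm. 2). Some such exclusion is necessary (Prop. 2). This determines the largest number of minimal admissible graphs up to a factor $2^{O(N)}$ (Cor. 1).
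3. If faithfulness is imposed on all interventions on at most $r\le N-7$ variables, the same encoding still works on $(N-r-5)(N-r-6)$ edges (Thm. 3).

All ranges are finite, and all but at most three variables are binary. The examples are fine-tuned at interventions of high order, as any such example must be (Prop. 1).

**Related Work.** Englberger and Dhami (2025) generalize graphical abstractions of confounded models, and Xia and Bareinboim (2025) show that lossy abstractions can need additional edges. Our value maps lose nothing.

Kocaoglu et al. (2017) recover confounded graphs under interventional faithfulness assumptions, and Prop. 1 is a version of their tests and those of Schooltink and Zennaro. Zhou et al. (2025) characterize interventional Markov equivalence graphically. Eberhardt (2013) gives models that can be distinguished only by intervening on all but one variable. Our models agree under *all* hard interventions. Ansanelli et al. (2024) characterize when one structure can generate all the interventional data that another can. We instead fix the data and ask for the set of graphs that generate it.

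It is known that data can imply a disjunction of edges. Bell correlations have several incomparable classical explanations, all unfaithful (Wood and Spekkens, 2015). Signalling to a set of variables implies causing some member of it (Grothus and Vilasini, 2024). To our knowledge, neither the realizability of arbitrary monotone families nor the extremal count was known, with or without faithfulness.

Our encoding adapts the proofs of disjunctions of Cramer et al. (1994) to a setting with separated provers (Ben-Or et al., 1988). It uses the parity relation of Popescu and Rohrlich (1994) and a parity array in the style of Mermin (1990). The perturbation in Lem. 2 follows the tangent space method of Evans (2018). The use of inclusion–exclusion on interventional probabilities goes back to Kang and Tian (2006).

## 2 Preliminaries

We first fix our conventions for causal models and faithfulness, and then define admissible graphs.

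**Notation.** $\mathbf V$ is a set of $N$ variables. Each has a finite range $\mathcal R(V)$ with at least two values, and $v\in\mathcal R(\mathbf V)$ is a joint value. We write $[A]$ for the indicator of a statement $A$. A *graph* has directed edges $\to$, bidirected edges $\leftrightarrow$, and no directed cycle. We identify it with its edge set and write $G[\mathbf X]$ for an induced subgraph. We say that $V$ is *doubly joined* to $W$ if both $V\to W$ and $V\leftrightarrow W$ are present.

### 2.1 Causality

**Structural Causal Models.** An SCM (Pearl, 2009) has independent exogenous variables $\mathbf U$, with arbitrary ranges, and a mechanism $f_V$ for each $V\in\mathbf V$. Its graph has $W\to V$ if $W$ is an argument of $f_V$. It has $W\leftrightarrow V$ if the two mechanisms share an exogenous argument.

The *response* of $V$ to the input $v$ is the random variable $F_V(v)=f_V(v_{Pa(V)},\mathbf U)$. By acyclicity, for each $S\subseteq\mathbf V$,

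$$q_S(v):=P\big(v_S\mid do(v_{\mathbf V\setminus S})\big)=P\big(F_V(v)=v_V\text{ for all }V\in S\big).\tag{1}$$

We call $q$ the *table* of the model. It lists all interventional distributions. The entries $q_S(v)$ have *order* $N-|S|$, the number of intervened variables.

**Faithfulness.** An SCM is *faithful* if the conditional independences of its observational distribution are exactly the d-separations of its graph. We also consider a scale of algebraic requirements.

**Definition 1 ($r$-Faithfulness).** An SCM is *$r$-faithful* if every polynomial equation with rational coefficients that holds among its entries of order at most $r$ holds in all SCMs with the same graph and ranges.

These equations include conditional independences, Verma constraints, and equalities between interventional conditionals of order at most $r$.

### 2.2 Abstraction

An $\alpha$-abstraction from $\mathcal M$ to $\mathcal M'$ consists of a partial surjection $\varphi$ between their variables and a surjection from the range of each cluster onto the range of its image. It is *$\mathcal L_2$-consistent* if the value maps carry each interventional distribution over clusters to the corresponding one in $\mathcal M'$. It is *bijective* if all value maps are bijections.

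For fixed $\mathcal M$ and $\varphi$, all bijective $\mathcal L_2$-consistent abstractions have the same table after relabelling values. We may therefore take $\varphi$ and the value maps to be identities. The PCDAG is then the graph of $\mathcal M$.

**Definition 2 (Admissible Graphs).** Two SCMs are *equivalent* if they have the same table. The set $\mathcal A(\mathcal M)$ of *admissible graphs* consists of the graphs of all SCMs equivalent to $\mathcal M$.

## 3 Separating Visible and Hidden Edges

We begin with the part of the graph that consistency does determine.

**Definition 3 (Visible Edge).** An edge $V\to W$ is *visible* if $q_{\{W\}}(v)$ depends on $v_V$. An edge $V\leftrightarrow W$ is *visible* if $q_{\{V,W\}}\neq q_{\{V\}}q_{\{W\}}$.

**Proposition 1 (Uniqueness at Full Order).** *Every admissible graph contains every visible edge. If $\mathcal M$ is $(N-1)$-faithful, its graph is the only minimal admissible graph, and every equivalent $(N-1)$-faithful SCM has that graph.* [Proof in App. A.1.]

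A table can also require edges without making any of them visible.

**Example 1.** Let $X_1,R_2,R_3$ be independent fair bits, with $R_2,R_3$ exogenous. Working modulo 2, set
$$Z=R_2+R_3,\qquad X_2=R_2+X_1,\qquad X_3=R_3.$$
Moving the summand $X_1$ from $X_2$ to $X_3$ leaves the table unchanged. Some edge out of $X_1$ is needed, since $X_1$ controls $Z+X_2+X_3$, but no particular edge is.

This familiar example is unfaithful, and its alternative edges all have the same tail. We need two tools to go further. The first transfers information about responses between equivalent models.

**Lemma 1 (Tables Determine Binary Responses).** *Let $\mathbf W$ be a set of binary variables. For each $v$, the vector $F_{\mathbf W}(v)$ has the same law in any two equivalent SCMs. So does $(F_{\mathbf W}(v),F_Y(v))$, if $Y\notin\mathbf W$ has no children in either model.* [Proof in App. A.2.]

The second tool makes a construction faithful. Take SCMs $\mathcal M_0$ and $\mathcal B$ with separate exogenous variables, whose graphs have an acyclic union. In their *$\varepsilon$-blend*, each variable tosses a private coin. It uses its mechanism from $\mathcal B$ with probability $\varepsilon$, and its mechanism from $\mathcal M_0$ otherwise. The blend has table

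$$q_S=\sum_{T\subseteq S}\varepsilon^{|T|}(1-\varepsilon)^{|S\setminus T|}\,q^{\mathcal B}_T\,q^{\mathcal M_0}_{S\setminus T}.\tag{2}$$

In particular, equivalent choices of $\mathcal M_0$ give equivalent blends.

**Lemma 2 (Blending).** *Let $B$ be a graph whose directed edges follow the order $V_1,\dots,V_N$. Suppose that either*

- *(a) $r=0$ and $V_1$ is doubly joined to every other variable, or*
- *(b) $V_i$ is doubly joined to $V_j$ whenever $0<j-i\le r+1$.*

*For every rational table $q^{\mathcal M_0}$ and every $\varepsilon_0>0$, there are an SCM $\mathcal B$ with graph $B$ and an $\varepsilon\in(0,\varepsilon_0)$ for which the table (2) has the following properties.*

1. *Every edge of $B$ is visible.*
2. *Every rational polynomial equation satisfied by its entries of order at most $r$ holds in all SCMs that follow the order.*
3. *Every SCM with this table is faithful.*

[Proof in App. A.3.]

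## 4 Encoding Families of Confounding Patterns

From now on, $\mathbf X=\{X_1,\dots,X_n\}$ is a set of $n\geq3$ binary variables. A *confounding pattern* is a set of bidirected edges on $\mathbf X$.

**Theorem 1 (Monotone Family ⇒ Confounding Patterns).** *Let $\mathcal H$ be a nonempty monotone family of confounding patterns. There is an SCM $\mathcal M$ on $\mathbf X$ and $O(n^2\log n)$ ordered auxiliary variables such that every equivalent SCM is faithful and*
$$\mathcal A(\mathcal M)=\{G\supseteq B:\text{ the bidirected part of }G[\mathbf X]\text{ lies in }\mathcal H\}.$$
*Here $B$ doubly joins each auxiliary variable to every later one and to every variable in $\mathbf X$.* [Proof in App. A.4.]

All admissible graphs agree outside $\mathbf X$, since $B$ leaves no room for further edges there. Preferring sparse graphs therefore does not restore uniqueness. If $\mathcal H$ is Hamiltonicity, the sparsest admissible graphs correspond exactly to the Hamiltonian cycles on $\mathbf X$.

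The proof writes $\mathcal H$ as a conjunction of clauses, each asking for at least one edge from a set $E$. A challenge bit is split into shares, one for each edge in $E$. An absent edge can pass its test only if its share does not react to the challenge, up to a small probability of guessing. Some share must react, so some edge must be present. The joint law of the shares is the same whichever edge is used.

## 5 Extending the Encoding to Directed Edges

We now allow directed edges, with no fixed causal order on $\mathbf X$, and reduce the number of auxiliary variables to four. Arrange the variables as
$$K,\ J,\ Z,\ X_1,\dots,X_n,\ Y.$$
Let $B$ doubly join, in this order, every pair that includes an auxiliary variable, except that the edge $J\to Y$ is left out.

**Theorem 2 (Monotone Family ⇒ Admissible Graphs).** *Let $\mathcal H$ be any monotone family of graphs on $\mathbf X$. There is an SCM $\mathcal M$ on these $n+4$ variables, binary except for $K,J,Y$, such that every equivalent SCM is faithful and*
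$$\mathcal A(\mathcal M)=\{G\supseteq B:\ G[\mathbf X]\in\mathcal H\ \text{ or }\ (J\to Y)\in G\}.\tag{3}$$
[Proof in App. A.5.]

For instance, let $\mathcal H$ require a directed edge between every two variables of $\mathbf X$. A modeller who knows only that $J$ is not a direct cause of $Y$ must then conclude that $\mathbf X$ is totally ordered by direct causation. Yet all $n!$ orders fit every experiment.

The exceptional edge in (3) cannot be avoided, however many auxiliary variables we use.

**Proposition 2 (An Exclusion Is Necessary).** *Suppose that one admissible graph contains $V\to W$ and another contains $W\to V$. Then a third contains neither.* [Proof in App. A.6.]

Thus the graphs containing $X_1\to X_2$ or $X_2\to X_1$ never form the whole family $\{G[\mathbf X]:G\in\mathcal A(\mathcal M)\}$. With no edge excluded some monotone families are impossible, and with one edge excluded all are possible.

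Since Thm. 2 uses only four extra variables, it nearly matches the trivial upper bound on ambiguity.

**Corollary 1 (Number of Minimal Graphs).** *For $N\ge7$, the largest number $\mu(N)$ of minimal admissible graphs of an SCM on $N$ variables satisfies*
$$\frac{(N-4)!\;2^{(N-5)^2}}{N^2}\ \le\ \mu(N)\ \le\ N!\;2^{N^2-N}.$$
*Moreover, describing $\mathcal A(\mathcal M)$ takes $N!\,2^{N^2-\Theta(N)}$ bits in the worst case. Both lower bounds hold for models whose equivalent SCMs are all faithful.* [Proof in App. A.7.]

In particular, no extension of the PCDAG by finitely many kinds of edge marks can represent the admissible family in general.

## 6 Strengthening Faithfulness

One might hope to recover uniqueness by assuming faithfulness for small interventions too. We show that almost the full hypothesis of Prop. 1 is needed. Let $H_r$ doubly join $X_a$ to $X_b$ whenever $0<b-a\le r+1$.

**Theorem 3 (Ambiguity up to Order $N-7$).** *Let $N=n+4$ and $0\le r\le N-7$. If every member of the monotone family $\mathcal H$ contains $H_r$, then Thm. 2 holds with $B\cup H_r$ in place of $B$, and with every equivalent SCM also $r$-faithful. In particular, such a model can have at least*
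$$\binom{m}{m/2}\ \text{ minimal admissible graphs, where }\ m=(N-r-5)(N-r-6).$$
[Proof in App. A.5.]

Even faithfulness for all interventions on $99\%$ of the variables leaves room for $2^{\Omega(N^2)}$ minimal graphs.

## 7 Conclusion

The PCDAG is an admissible graph, and it is the least one when all its edges are visible. We have shown that ordinary faithfulness cannot replace visibility. Given auxiliary variables, it permits every nonempty monotone family of confounding patterns. Once one edge is excluded, it permits every monotone family of graphs. The order of faithfulness needed to guarantee a single minimal graph lies between $N-6$ and $N-1$. Our constructions use a few variables with large ranges, and we leave open how many minimal graphs are possible when all variables are binary.

## Appendix A. Proofs

Whenever we construct a model on a subgraph of $G$, we add ignored arguments to make its graph exactly $G$.

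### A.1 Proof of Proposition 1

If $V\to W$ is absent, then $F_W(v)$ does not depend on $v_V$. If $V\leftrightarrow W$ is absent, then $F_V(v)$ and $F_W(v)$ are independent. By (1), an absent edge is not visible. Visibility depends only on the table, which gives the first claim.

Each edge of a graph is visible in some SCM with that graph. For a directed edge, let its head be a nonconstant function of its tail. For a bidirected edge, let both endpoints reveal the same fair coin. Invisibility is a system of rational polynomial equations of order at most $N-1$. Hence the edges of an $(N-1)$-faithful model are exactly its visible edges, and the remaining claims follow. ∎

### A.2 Proof of Lemma 1

By (1) and inclusion–exclusion, the table determines the law of the random set
$$\{W\in\mathbf W:F_W(v)=v_W\}.$$
For binary variables, this set determines $F_{\mathbf W}(v)$.

If $Y$ has no children, no response depends on $v_Y$. Hence $P(F_S(v)=v_S,\,F_Y(v)=y)$ is a table entry for every $S\subseteq\mathbf W$ and every $y$. The same inclusion–exclusion now applies for each $y$. ∎

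### A.3 Proof of Lemma 2

We construct a polynomial family of models with graph $B$, show that it has full dimension up to order $r$, and then choose generic parameters. Throughout, put $p_S=q_S\prod_{W\in S}|\mathcal R(W)|$.

**A polynomial family.** For each $W$, fix a rational basis of the functions of $(v_W,v_{Pa(W)})$ that sum to zero over $v_W$. Here parents are taken in $B$. An *index* $\pi$ consists of a nonempty set $T_\pi$, connected by bidirected edges of $B[T_\pi]$, and one basis function $h_{\pi,W}$ for each $W\in T_\pi$. Put $h_\pi=\prod_{W\in T_\pi}h_{\pi,W}$.

For each index, choose a bidirected spanning tree of $T_\pi$ and place a fresh uniform sign on each tree edge. Let $\eta_{\pi,W}$ be the product of the signs at $W$. For $T\subseteq T_\pi$, the mean of $\prod_{W\in T}\eta_{\pi,W}$ is $1$ if $T$ is empty or equal to $T_\pi$. Otherwise it is $0$, because some tree edge has exactly one endpoint in $T$.

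Given a small real vector $c=(c_\pi)$, write $c_\pi=\prod_{W\in T_\pi}c_{\pi,W}$ with factors of equal modulus. In the model $\mathcal B_c$, the variable $W$ uses private noise to output $v_W$ with probability
$$\frac1{|\mathcal R(W)|}\Big(1+\sum_{\pi:\,W\in T_\pi}c_{\pi,W}\,\eta_{\pi,W}\,h_{\pi,W}(v)\Big).$$
This model uses only edges of $B$.

Multiply these probabilities over $W\in S$ and average over the signs. The surviving terms correspond to collections of indices with pairwise disjoint sets $T_\pi\subseteq S$. Each collection contributes $\prod_\pi c_\pi h_\pi$ to $p_S$. The table is therefore a rational polynomial in $c$, and
$$p_S=1+\sum_{\pi:\,T_\pi\subseteq S}c_\pi h_\pi+O(\|c\|^2).\tag{4}$$

Each edge of $B$ is visible for some $c$ with a single nonzero coordinate. For $V\to W$, take $T_\pi=\{W\}$ and $h_\pi$ depending on $v_V$. For $V\leftrightarrow W$, take $T_\pi=\{V,W\}$ and $h_\pi\ne0$.

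**Full dimension.** Let $\mathcal S$ consist of the nonempty sets $S$ that omit at most $r$ predecessors of their last variable $V_{t(S)}$. Let $D_t$ be the space of functions of $v_1,\dots,v_t$ that sum to zero over $v_t$. In any SCM following the order,
$$\psi_S:=p_S-p_{S\setminus\{V_{t(S)}\}}\in D_{t(S)}.$$
By telescoping, all entries of order at most $r$ are fixed affine functions of $\psi=(\psi_S)_{S\in\mathcal S}$.

We claim that the map $c\mapsto\psi\in\prod_{S\in\mathcal S}D_{t(S)}$ has surjective differential at $0$. By (4),
$$\frac{\partial\psi_S}{\partial c_\pi}(0)=[V_{t(S)}\in T_\pi\subseteq S]\;h_\pi .$$
Below, $\phi_W$ denotes a function of $v_W$ with sum zero.

In case (a), $\mathcal S$ consists of the initial segments. An index affects only the segment ending at the last variable of $T_\pi$. Indices with $T_\pi=\{V_1\}$ span $D_1$. For $t>1$, the space $D_t$ is spanned by the functions
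$$[v_1=k]\prod_{W\in A}\phi_W(v_W),\qquad V_t\in A\subseteq\{V_2,\dots,V_t\}.$$
Each lies in the span of the $h_\pi$ with $T_\pi=A\cup\{V_1\}$. To see this, attach the indicator to the factor of $V_t$, and choose $\phi_{V_1}(k)=1$.

In case (b), fix $S\in\mathcal S$ and put $t=t(S)$. Consecutive members of $S$ are at distance at most $r+1$, so $S$ is connected by bidirected edges. Similarly, every predecessor of $V_t$ is a parent of the next member of $S$ after it. For a value $a$ of these predecessors, choose $\phi_W(a_W)=1$ for $W\in S\setminus\{V_t\}$. Then
$$\prod_{W\in S}\phi_W(v_W)\,[v_{Pa(W)}=a_{Pa(W)}]=\phi_{V_t}(v_t)\,[(v_1,\dots,v_{t-1})=a].$$
Thus the indices with $T_\pi=S$ span $D_t$ in coordinate $S$. The only other coordinates they affect are supersets of $S$. Downward induction on $|S|$ proves the claim.

In both cases, the image of any neighbourhood of $c=0$ contains an open set. A polynomial in the entries of order at most $r$ that vanishes on all $\mathcal B_c$ is therefore zero as a polynomial in $\psi$. So it vanishes on every SCM following the order.

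**Generic parameters.** Choose $\varepsilon\in(0,\min(1,\varepsilon_0))$ and the coordinates of a small $c$ algebraically independent over $\mathbb Q$. Put $\mathcal B=\mathcal B_c$.

The entries of (2) are rational polynomials in $(\varepsilon,c)$. Any rational polynomial equation that they satisfy thus holds identically in $(\varepsilon,c)$. Setting $\varepsilon=1$ shows that it holds on the whole family $\mathcal B_c$. Properties 1 and 2 follow.

Every observational distribution arises from an SCM following the order. By property 2, our table therefore has no nontrivial observational conditional independence. Since d-separation implies conditional independence, no SCM with this table has a nontrivial d-separation either. This is property 3. ∎

### A.4 Proof of Theorem 1

We first record a bound used in both encodings.

**Lemma 3 (Independent Guesses).** *Let $D,D',\sigma$ take values in $\mathbb F_2^L$, with $D$ independent of $D'$. Suppose that $P(\sigma=s)\le2^{-L}+\nu(s)$, where $\nu\ge0$ and $\sum_s\nu(s)\le\delta$. Then $P(D=D'=\sigma)\le2^{-L/2}+\delta$.*

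*Proof.* The probability is at most
$$\delta+\sum_s\min\{2^{-L},P(D=s)P(D'=s)\}\le\delta+2^{-L/2}\sum_s\sqrt{P(D=s)P(D'=s)}.$$
The last sum is at most $1$ by Cauchy–Schwarz. ∎

**Clauses and variables.** Let $\mathcal E$ be the set of all bidirected edges on $\mathbf X$. A *clause* is a set $E=\mathcal E\setminus H$ for a pattern $H\notin\mathcal H$. Clauses are nonempty because $\mathcal E\in\mathcal H$. By monotonicity, a pattern lies in $\mathcal H$ exactly when it meets every clause.

Put $L=\lceil2\log_2(4|\mathcal E|)\rceil$, and write $b\in e$ if $X_b$ is an endpoint of $e$. The auxiliary variables are, in order:

- $K$, ranging over the subsets of $\mathcal E$;
- binary variables $\mathbf Y$, whose responses are the bits of vectors $\sigma\in\mathbb F_2^L$ and $y_{b,e}\in\mathbb F_2^L$, for $b\in e\in\mathcal E$;
- a binary challenge $J$;
- binary variables $\mathbf Z$, with responses $z_e$ for $e\in\mathcal E$;
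- $J'$, ranging over $\mathcal E\times\{1,\dots,L\}$.

There are $O(n^2\log n)$ of them. All arithmetic on outputs is over $\mathbb F_2$.

**Realizing each member of the family.** Let $G\supseteq B$ have its confounding pattern in $\mathcal H$. For each clause $E$, choose a *witness* $w\in E\cap G$ and introduce independent exogenous variables:

- a uniform $\sigma\in\mathbb F_2^L$, read by $\mathbf Y$ and the endpoints of $w$;
- a uniform $\theta\in\mathbb F_2^E$ with sum zero, read by $\mathbf Y$ and $\mathbf Z$;
- uniform masks $m_{b,e}\in\mathbb F_2^L$ for $b\in e\in E$, each read by $\mathbf Y$ and $X_b$.

On inputs $K=E$ and $J=j$, the auxiliary variables output $\sigma$ and
$$y_{b,e}=m_{b,e}+\theta_e\sigma,\qquad z_e=\theta_e+j[e=w]\qquad(e\in E).$$
If also $J'=(e,\ell)$ with $b\in e\in E$, then $X_b$ outputs $(m_{b,e}+j[e=w]\sigma)_\ell$. Every unspecified output is a fixed constant. This model $\mathcal M_0$ uses only edges of $G$.

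For each such input, $\sigma,y,z$ are independent and uniform on their coordinates above, subject only to the first of the relations
$$\sum_{e'\in E}z_{e'}=j,\qquad F_{X_b}=(y_{b,e}+z_e\sigma)_\ell\quad(b\in e\in E).\tag{5}$$
The second relation determines the remaining responses. This description does not involve $w$. Hence all choices of $G$ and of witnesses give the same rational table.

Apply Lem. 2(a) to this table and $B$, with
$$\varepsilon_0=\frac1{4N\,|\mathcal R(\mathbf V)|}.\tag{6}$$
Let $\mathcal M$ be one of the resulting equivalent blends. Every $G$ considered above is admissible, every admissible graph contains $B$, and every equivalent SCM is faithful.

**Excluding all other graphs.** Suppose that an equivalent model has a graph $G$ that misses a clause $E$. Consider its responses with input $K=E$ and with all inputs in $\mathbf Y,\mathbf Z,\mathbf X$ set to zero. Since $G\supseteq B$ is acyclic, $\sigma$ and $y$ depend on neither $J$ nor $J'$. Likewise, $z=z(j)$ does not depend on $J'$.

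In $\mathcal M$, the relations (5) fail at a given input with probability at most $N\varepsilon$. By Lem. 1, the same is true in the equivalent model. Let $\Omega$ be the event that they hold there at all the inputs under consideration. By (6) and a union bound, $P(\Omega)>3/4$.

For $b\in e\in E$, define $D_{b,e}\in\mathbb F_2^L$ by
$$(D_{b,e})_\ell=\sum_{j=0}^1F_{X_b}\big(J=j,\ J'=(e,\ell)\big).$$
On $\Omega$, the vectors $z(0)$ and $z(1)$ have different sums over $E$, so they differ at some $e\in E$. By (5), both endpoints $a,b$ of this edge satisfy $D_{a,e}=D_{b,e}=\sigma$.

For each fixed $e\in E$, the vectors $D_{a,e}$ and $D_{b,e}$ are independent, because $e\notin G$. By Lem. 1, $\sigma$ has the same law as in $\mathcal M$, so Lem. 3 applies with $\delta=N\varepsilon$. Therefore
$$P(\Omega)\le|\mathcal E|\,(2^{-L/2}+N\varepsilon)<\tfrac12,\tag{7}$$
a contradiction. ∎

### A.5 Proof of Theorems 2 and 3

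Let $H_*=\emptyset$ for Thm. 2 and $H_*=H_r$ for Thm. 3. We replace the share vector of App. A.4 by an array with three rows. The variable $Y$ reveals one row, and the single bit $Z$ reveals one entry.

**Clauses and variables.** Now let $\mathcal E$ contain all possible directed and bidirected edges on $\mathbf X$. A clause is a set $E=\mathcal E\setminus H$, where $H\supseteq H_*$ is a graph outside $\mathcal H$. A graph containing $H_*$ lies in $\mathcal H$ exactly when it meets every clause. By acyclicity, each clause has at least $\binom n2\ge3$ edges.

Put $L=\lceil2\log_2(4|\mathcal E|)\rceil$. The variable $K$ ranges over subsets of $\mathcal E$, and $J$ ranges over triples
$$(i,e,\ell)\in\{0,1,2\}\times\mathcal E\times\{1,\dots,L\}.$$
A value of $Y$ is a triple $(\sigma,\rho,y)$. Here $\sigma\in\mathbb F_2^L$, $\rho\in\mathbb F_2^{\mathcal E}$, and $y$ has an entry $y_{b,i,e}\in\mathbb F_2^L$ for every $b\le n$, $i\in\{0,1,2\}$ and $e\in\mathcal E$.

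For an input $x$ to $\mathbf X$, let $\iota(x)\in\{0,1,2\}$ count the ones among $x_1,x_2$. Define
$$s_{b,e}(x,\sigma)=\begin{cases}(x_a,\dots,x_a)&\text{if }e=(X_a\to X_b),\\ \sigma&\text{if }e\text{ is bidirected with endpoint }X_b,\\ 0&\text{otherwise.}\end{cases}$$

**Realizing each member of the family.** Let $G\supseteq B\cup H_*$ with $G[\mathbf X]\in\mathcal H$. For each clause $E$, choose $w\in E\cap G$ and put $d_{i,e}=[i=0][e=w]$. Introduce independent exogenous variables:

- a uniform $\sigma$, read by $Y$ and, if $w$ is bidirected, by its endpoints;
- a uniform array $\theta\in\mathbb F_2^{\{0,1,2\}\times E}$ with all row and column sums zero, read by $Z$ and $Y$;
- for each $b$ and $e\in E$, a uniform triple $(m_{b,i,e})_{i=0}^2$ of vectors in $\mathbb F_2^L$ with sum zero, read by $X_b$ and $Y$.

On inputs $K=E$ and $\mathbf X=x$, the variable $Y$ outputs $\sigma$ and
$$\rho_e=(\theta+d)_{\iota(x),e},\qquad y_{b,i,e}=m_{b,i,e}+\theta_{i,e}\,s_{b,e}(x,\sigma)\qquad(e\in E).$$
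If also $J=(i,e,\ell)$ with $e\in E$, set
$$F_Z=(\theta+d)_{i,e},\qquad F_{X_b}=\big(m_{b,i,e}+d_{i,e}\,s_{b,e}(x,\sigma)\big)_\ell.$$
Unspecified outputs are again fixed constants. The variable $Y$ does not read $J$. The only edges used inside $\mathbf X$ are witnesses, since $d_{i,e}=0$ for $e\ne w$.

**The witness is hidden.** Fix an input with $K=E$. The columns of $\theta$ sum to zero, so $y$ has the law of $m$ and is independent of $(\theta,\sigma)$. Any two rows of $\theta$ are independent uniform vectors with sum zero. Hence $(\rho_{e'})_{e'\in E}$ is uniform with sum $[\iota(x)=0]$.

Now let $J=(i,e,\ell)$ with $e\in E$. If $i\neq\iota(x)$, then $F_Z$ is a fair bit independent of $(\sigma,\rho,y)$, because $|E|\geq2$. The responses also satisfy

$$\begin{gathered}\sum_{e'\in E}\rho_{e'}=[\iota(x)=0],\qquad F_Z=\rho_e\ \text{ if }i=\iota(x),\\ \sum_{i'=0}^2y_{b,i',e}=0,\qquad F_{X_b}=\big(y_{b,i,e}+F_Z\,s_{b,e}(x,\sigma)\big)_\ell\quad\text{for all }b.\end{gathered}\tag{8}$$

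These facts specify the joint law of the responses without reference to $w$. All the models above therefore have the same rational table.

**Realizing graphs that contain $J\to Y$.** In this law, $F_Z,F_{X_1},\dots,F_{X_n}$ are independent fair bits when $K$ is a clause containing $e$. Otherwise they are constant. Generate them from separate exogenous bits, each also read by $Y$. If $Y$ may read $J$, it knows these responses and all relevant inputs. It can then sample its own response from the required conditional law. This gives the same table using only $B\cup\{J\to Y\}$.

**Blending.** Apply Lem. 2 to this table and $B\cup H_*$, with $\varepsilon_0$ as in (6). For Thm. 2 use case (a). For Thm. 3 use case (b), which applies because $J$ and $Y$ are at distance $N-2>r+1$. Let $\mathcal M$ be one of the resulting blends.

All the claimed graphs are admissible, every admissible graph contains $B\cup H_*$, and every equivalent SCM is faithful. In Thm. 3, the graph $B\cup H_r$ forces the whole causal order. Property 2 of Lem. 2 then makes every equivalent SCM $r$-faithful.

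**Excluding all other graphs.** Suppose that an equivalent model has a graph $G$ that omits $J\to Y$ and misses a clause $E$. Fix the inputs $K=E$ and $Z=0$. Since $G\supseteq B$ is acyclic, $Y$ has no children, and the response $z_{i,e,\ell}$ of $Z$ to $J=(i,e,\ell)$ does not depend on $x$. By assumption, the response $(\sigma(x),\rho(x),y(x))$ of $Y$ does not depend on $J$.

Let $\Omega$ be the event that (8) holds for all $x,i,\ell$ and $e\in E$. Lem. 1 and (6) give $P(\Omega)>3/4$, as before. Define
$$D_{b,e}(x)_\ell=\sum_{i=0}^2F_{X_b}\big(J=(i,e,\ell),\ \mathbf X=x\big).$$

Fix an outcome in $\Omega$. The map $\iota$ is onto, so the first line of (8) shows that $z_{i,e,\ell}=z_{i,e}$ does not depend on $\ell$. It also shows that row $i$ of this array has sum $[i=0]$. The total is $1$, so some column $e\in E$ has sum $1$. Summing the last relation of (8) over $i$ gives
$$D_{b,e}(x)=s_{b,e}(x,\sigma(x))\qquad\text{for all }b\text{ and }x.$$

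If $e=(X_a\to X_b)$, this makes $F_{X_b}$ depend on $x_a$, which is impossible since $e\notin G$. Hence $e=(X_a\leftrightarrow X_b)$ for some $a,b$, and
$$D_{a,e}(0)=D_{b,e}(0)=\sigma(0).$$
For each fixed bidirected $e\in E$, the first two vectors are independent. Lem. 1 and Lem. 3 now give (7), a contradiction. This proves (3).

**The count in Theorem 3.** There are $\binom{n-r-1}2$ pairs with $b-a\ge r+2$. Each contributes a forward edge and a bidirected edge outside $H_r$, giving $m$ optional edges. Let $\mathcal H$ require $H_r$ and at least $m/2$ optional edges. Each choice of exactly $m/2$ gives a minimal admissible graph. ∎

### A.6 Proof of Proposition 2

Call $A\in Q\subseteq\mathbf V$ *terminal in $Q$* if, for all $S\subseteq Q\setminus\{A\}$,
$$q_S\text{ does not depend on }v_A\qquad\text{and}\qquad\sum_{v_A}q_{S\cup\{A\}}=q_S.$$
By (1), this holds whenever $A$ has no child in $Q$ in some admissible graph.

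**Ordering the variables.** Take topological orders of the two given graphs. Let $Q_1$ be the initial segment of the first that ends at $W$. Let $Q_2$ be the initial segment of the second that ends at $V$. Both contain $V$ and $W$. List the variables in blocks as follows:

1. the members of $(Q_1\cap Q_2)\setminus\{V,W\}$, singly, in the first order;
2. the block $\{V,W\}$;
3. the members of $Q_1\setminus Q_2$, singly, in the second order;
4. the remaining variables, singly, in the first order.

Consider the union of a block with all earlier blocks. Each member of that block is last in this union for one of the two orders, and so is terminal in it.

**Building the model.** We construct an equivalent SCM in which all exogenous variables are shared and each variable reads only earlier blocks. Let $T$ be the next block and $Q$ the union of the earlier ones. Suppose that the mechanisms on $Q$ already reproduce $q_S$ for all $S\subseteq Q$. For $I\subseteq Q$, put
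$$\lambda_{v_Q}(I,v_T)=\sum_{I\subseteq S\subseteq Q}(-1)^{|S\setminus I|}\,q_{S\cup T}(v).$$
By terminality, this does not depend on later blocks. It is nonnegative: in the original model, it is the probability that the responses in $Q\cup T$ agree with $v$ exactly on $I\cup T$.

By terminality and the induction hypothesis, its sum over $v_T$ is the probability that the constructed responses in $Q$ agree with $v_Q$ exactly on $I$.

The block $T$ can compute this agreement set $I$ from $v_Q$ and the exogenous variables. Using fresh shared noise, let it output $v_T$ with probability proportional to $\lambda_{v_Q}(I,v_T)$. This reproduces $q_{S\cup T}$ for all $S\subseteq Q$. Summing out terminal variables gives $q_{S\cup T'}$ for all $T'\subseteq T$, which completes the induction.

In the resulting model, neither of $V,W$ reads the other. ∎

### A.7 Proof of Corollary 1

Every graph follows one of $N!$ orders, and each order allows $N^2-N$ edges. This bounds the number of graphs. Using one bit per graph also bounds the description length of $\mathcal A(\mathcal M)$.

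For the lower bounds, put $n=N-4$. Exactly $n!\,2^{(n-1)^2}$ graphs on $\mathbf X$ contain a directed Hamiltonian path, since that path is unique and leaves $(n-1)^2$ optional edges. At least a fraction $1/N^2$ of these graphs have the same number of edges. They form an antichain $\mathcal C$.

For any $\mathcal C'\subseteq\mathcal C$, apply Thm. 2 to the monotone family generated by $\mathcal C'$. By (3), the minimal admissible graphs that omit $J\to Y$ are exactly the graphs $B\cup H$ with $H\in\mathcal C'$. Taking $\mathcal C'=\mathcal C$ gives the lower bound on $\mu(N)$. Varying $\mathcal C'$ gives $2^{|\mathcal C|}$ distinct admissible families, so some family needs a description of at least $|\mathcal C|$ bits. ∎
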